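# An Approximation Scheme for Label Ranking with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A label ranker that may abstain predicts a partial order. It is judged by the number of preferences it asserts wrongly and the number of pairs it leaves undecided. We show that the whole trade-off between these two quantities can be approximated in polynomial time, with no assumption on the distribution. For every fixed $\varepsilon>0$, a deterministic algorithm computes from the pairwise probabilities a list of partial orders that matches every partial order within a factor $1+\varepsilon$ on both quantities at once. Used as the pre-image step of a least squares surrogate method, it attains $1+\varepsilon$ times the Bayes risk, up to the regression error, for every abstention cost. The existence of an approximation scheme for Kemeny aggregation is the special case without abstention. We also prove that exact decoding is NP-hard for every fixed positive rational cost.

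## 1. Introduction

In label ranking, one learns to order $K$ labels as a function of an input. The data often support some comparisons much better than others. A system that ranks diagnoses or algorithms should then be able to report the reliable comparisons and withhold the rest. Since its statements must remain transitive, its output is a partial order. This is the problem of *ranking with abstention* (see Cheng et al. (2010)).

Korba et al. (2018) treat label ranking by regressing an embedding of the rankings and then solving a pre-image problem. They leave open the prediction of partial outputs, and single out abstention. The regression step extends easily, so the difficulty lies in the pre-image. For full rankings, it is NP-hard but has a polynomial-time approximation scheme (see Kenyon-Mathieu and Schudy (2007)). Partial orders raise two new obstacles. First, there are at least $2^{\lfloor K^2/4\rfloor}$ of them, so a solution cannot be described by giving each label a position. Second, when abstention is cheap, one unreliable assertion can cost more than the entire optimal solution. It is then not enough to treat all but a few pairs correctly.

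We make three contributions: (1) we give a deterministic approximation scheme for the entire error–abstention trade-off, (2) we derive a polynomial-time decoder whose risk is within $1+\varepsilon$ of the Bayes risk up to the regression error, and (3) we prove that exact decoding is NP-hard at every abstention cost. The result concerns polynomial-time solvability: the dependence on $\varepsilon$ is far too large for practical use.

Section 2 gives notations and earlier work, and section 3 sets up the learning problem. Section 4 introduces the representations of partial orders on which the algorithm rests. Section 5 states the results, and section 6 compares them with thresholding. The remaining proofs are in the Supplementary.

## 2. Preliminaries

### 2.1 Mathematical background and notations

Let $K\ge2$ and $[\![K]\!]=\{1,\dots,K\}$. A partial order is an irreflexive and transitive relation $R$. When $(i,j)\in R$, item $i$ is preferred to $j$, and we call $i$ a predecessor of $j$ and $j$ a successor of $i$. The set of partial orders on $[\![K]\!]$ is $\mathfrak P_K$. It includes full rankings, rankings with ties, top-$k$ lists and incomplete rankings. A linear extension of $R$ is a permutation $\tau$ with $\tau(i)<\tau(j)$ for all $(i,j)\in R$. Every partial order is the intersection of its linear extensions.

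Let $\operatorname{inc}(R)$ be the number of unordered pairs that $R$ leaves incomparable. For a nonnegative matrix $w$ with zero diagonal, set
$$\operatorname{err}_w(R)=\sum_{(i,j)\in R}w_{ij},\qquad v_w(R)=\big(\operatorname{err}_w(R),\operatorname{inc}(R)\big).$$
We call $w$ *admissible* if
$$w_{ik}\le w_{ij}+w_{jk}\ \text{ for all } i,j,k,\qquad w_{ij}+w_{ji}\ge1\ \text{ for all } i\ne j. \tag{1}$$
The admissible matrices with entries at most $1$ form a polytope $\mathcal Q_K$.

For $v,v'\in\mathbb R^2$ and $t\in\mathbb R$, the inequality $v\le v'+t$ is meant in each coordinate. Constants in $O(\cdot)$ are absolute.

### 2.2 Related work

Without transitivity, the optimal rule asserts a preference when its probability of error is below the abstention cost (see Chow (1970)). Cheng et al. (2010) threshold the pairwise probabilities at a level that leaves no cycle, and then take the transitive closure. Cheng and Hüllermeier (2011) show that thresholding gives a partial order directly under the Mallows and Plackett–Luce models. For general distributions, thresholding has an unbounded approximation ratio (see section 6).

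Optimization over partial orders is NP-hard (see Wakabayashi (1998), Weller et al. (2012), and Hudry (2008) for other median orders). Irmai et al. (2025) approximate the maximum gain over the empty order within a factor $4$, which gives no multiplicative bound on the loss. Gionis et al. (2006) give a constant-factor algorithm for bucket orders under a different loss. To our knowledge, no approximation scheme was known for ranking with abstention.

Several of our ingredients come from earlier work. Reducing a ranking problem to dense subproblems is the strategy of Kenyon-Mathieu and Schudy (2007). We start from the degree ordering of Coppersmith et al. (2006), and confine items to windows around it, as Karpinski and Schudy (2010) do for full rankings. We use the shifting technique of Hochbaum and Maass (1985) at several scales, as in Erlebach et al. (2005). Two consecutive dense steps in a partial order compose to an almost complete one, a fact familiar from poset limits (see Janson (2011), Hladký et al. (2015)). Approximate Pareto sets are studied by Papadimitriou and Yannakakis (2000).

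## 3. Structured prediction for ranking with abstention

### 3.1 Learning problem

Let $(x,Y)$ be drawn from a distribution on $\mathcal X\times\mathfrak P_K$. In standard label ranking, $Y$ is a full ranking. A predictor $s:\mathcal X\to\mathfrak P_K$ has risk
$$\mathcal E(s)=\mathbb E\,\Delta(s(x),Y),\qquad \Delta(R,Y)=\#(R\setminus Y)+\operatorname{pen}(\operatorname{inc}(R)). \tag{2}$$
The penalty $\operatorname{pen}:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave, and its values at integers are given rational numbers. We write $s^*$ for a minimizer of $\mathcal E$.

We use the embedding $\phi(Y)_{ij}=\mathbb I\{i\ne j,\ (i,j)\notin Y\}$. On full rankings it is an affine image of the Kemeny embedding. The surrogate risk
$$\mathcal R(g)=\mathbb E\|g(x)-\phi(Y)\|^2$$
is minimized by $g^*(x)=\mathbb E[\phi(Y)\mid x]$. Transitivity and asymmetry of $Y$ give $\phi(Y)\in\mathcal Q_K$, and hence $g^*(x)\in\mathcal Q_K$. Following Ciliberto et al. (2016) and Korba et al. (2018), we proceed in two steps:

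- Step 1: estimate $g^*$ by a vector-valued regressor $g$.
- Step 2: given $x$, let $q$ be the Euclidean projection of $g(x)$ on $\mathcal Q_K$, and solve
$$\operatorname*{minimize}_{R\in\mathfrak P_K}\ \operatorname{err}_q(R)+\operatorname{pen}(\operatorname{inc}(R)). \tag{3}$$

The projection is a convex quadratic program, which is solvable in polynomial time (see Kozlov et al. (1979)).

### 3.2 Losses for ranking with abstention

The basic case is $\operatorname{pen}(b)=cb$, where $c>0$ is the cost of abstaining on one pair. If $c\ge1$, passing to a linear extension never increases the loss, so for full rankings $Y$ problem (3) is Kemeny aggregation. If $c=1/2$ and $Y$ is a full ranking, the loss is half the size of the symmetric difference of $R$ and $Y$. Problem (3) then asks for a median partial order of a profile of rankings. Small values of $c$ describe cautious predictors.

One may also fix a budget $B$ and minimize the number of errors subject to $\operatorname{inc}(R)\le B$. A single algorithm will handle all these cases.

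## 4. Interval representations for partial orders

In this section we fix an admissible matrix $w$ and an integer $\theta\ge2$. One should think of $w$ as $q/c$, so its entries may be arbitrarily large.

### 4.1 Rank intervals

Give each item an interval $I_i=[l_i,r_i]$ with integer endpoints, possibly outside $[\![K]\!]$, and set
$$\operatorname{Ord}(I)=\{(i,j):r_i<l_j\}.$$
A pair $(i,j)$ is *monotone* if $l_i\le l_j$ and $r_i\le r_j$. It is *strictly monotone* if both inequalities are strict. A partial order *fits* $I$ if it contains $\operatorname{Ord}(I)$ and all its pairs are monotone.

**Lemma 1** *If all pairs of a partial order $Q$ are monotone, then $Q\cup\operatorname{Ord}(I)$ is a partial order that fits $I$.*

Indeed, both relations are irreflexive, transitive and monotone. By monotonicity, composing a pair of one with a pair of the other gives a pair of $\operatorname{Ord}(I)$. This lemma will let us glue orders computed separately on disjoint sets of items.

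Every $R\in\mathfrak P_K$ fits its *rank intervals* $I_i^\circ=[l_i^\circ,r_i^\circ]$, where
$$l_i^\circ=1+\#\{k:(k,i)\in R\},\qquad r_i^\circ=K-\#\{k:(i,k)\in R\}.$$
Monotonicity follows from transitivity. Every linear extension satisfies $\tau(i)\in I_i^\circ$, which gives $\operatorname{Ord}(I^\circ)\subseteq R$. Note also that $\sum_i(r_i^\circ-l_i^\circ)=2\operatorname{inc}(R)$.

### 4.2 Safe intervals

Large weights can be excluded by a constraint on each item separately. Call $[l,r]$ *safe* for item $i$ if
$$l\le\#\{k:w_{ki}\le\theta\},\qquad r\ge K+1-\#\{k:w_{ik}\le\theta\},$$
where both counts include $k=i$. Enlarging an interval keeps it safe. We have
$$I_i,\ I_j\text{ safe and }r_i<l_j\quad\Longrightarrow\quad w_{ij}\le2\theta. \tag{4}$$
To see this, note that the sets $\{k:w_{ik}\le\theta\}$ and $\{k:w_{kj}\le\theta\}$ have total size greater than $K$. They share an element, and (1) applies.

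Requiring safety costs little, whatever the order.

**Lemma 2** *Let $R\in\mathfrak P_K$ and $C=\operatorname{err}_w(R)+\operatorname{inc}(R)$. There are safe intervals $I_i\supseteq I_i^\circ$ with $\sum_i(r_i-l_i)\le2C$, and a partial order $R_1$ whose pairs are strictly monotone, such that*
$$\operatorname{Ord}(I)\subseteq R_1\subseteq R,\qquad \#(R\setminus R_1)\le2C/\theta.$$

### 4.3 Templates

Intervals do not determine the relation between items whose intervals partly overlap. For these we use a second representation.

A *template* consists of a finite set of types, an interval for each type, and a partial order $T$ on the types whose pairs are monotone. An assignment $\chi$ of types to items gives each item an interval $I_i$. A pair $(i,j)$ is *forced* if $(\chi(i),\chi(j))\in T\circ T$ or $(i,j)\in\operatorname{Ord}(I)$. It is *free* if it is not forced and $(\chi(i),\chi(j))\in T$.

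The forced pairs, together with any set of free pairs, form a partial order that fits $I$. Indeed, two pairs with types in $T$ compose to a pair with types in $T\circ T\subseteq T$, and Lemma 1 adds $\operatorname{Ord}(I)$. We say that such an order is *generated* by $\chi$. Once the types are fixed, the remaining decisions are thus independent of each other.

**Lemma 3** *For every $\xi\in(0,1/4)$ and integer $k$ there is an $N$ with the following property. Let $Q$ be a partial order on $n$ items that fits a system $I$ with at most $k$ distinct intervals. Then some template with at most $N$ types has an assignment that induces $I$ and generates an order differing from $Q$ in at most $5\xi n^2$ ordered pairs.*

## 5. Computational and theoretical analysis

### 5.1 Theoretical guarantees

Our main result approximates all trade-offs between errors and abstentions at once.

**Theorem 1** *There is a deterministic algorithm which, given $\varepsilon\in(0,1]$ and a rational $q\in\mathcal Q_K$, outputs a list $\mathcal L\subseteq\mathfrak P_K$ with the following property. For every $R\in\mathfrak P_K$, some $R'\in\mathcal L$ satisfies*
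$$\operatorname{err}_q(R')\le(1+\varepsilon)\operatorname{err}_q(R)\qquad\text{and}\qquad\operatorname{inc}(R')\le(1+\varepsilon)\operatorname{inc}(R).$$
*The running time is $F(\varepsilon)$ times a fixed polynomial in the encoding length of $q$, for some function $F$.*

The proof assigns each item a window, which it chooses from a bounded family computed from $q$. The windows have total length at most proportional to the cost of $R$, and $R$ can be modified cheaply so that its intervals lie inside them. The items then split into groups with nearby windows of similar lengths. The cost between groups is approximately a sum of one term per item. Each group is solved with templates, and Lemma 1 glues the solutions.

Theorem 1 yields two decoders. Both project their input on $\mathcal Q_K$ and compute $\mathcal L$. The decoder $d$ minimizes (3) over $\mathcal L$. The decoder $d_B$ minimizes $\operatorname{err}_q$ over the members of $\mathcal L$ with at most $(1+\varepsilon)B$ incomparable pairs.

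**Theorem 2** *Let $\kappa=\sqrt{K(K-1)/2}$. For every distribution of $(x,Y)$ and every measurable $g$ with rational values:*

*(i) For every penalty as in (2),*
$$\mathcal E(d\circ g)\le(1+\varepsilon)\,\mathcal E(s^*)+3\kappa\sqrt{\mathcal R(g)-\mathcal R(g^*)}.$$

*(ii) For every predictor $s$ that never abstains on more than $B$ pairs,*
$$\mathbb E\,\#\big(d_B(g(x))\setminus Y\big)\le(1+\varepsilon)\,\mathbb E\,\#\big(s(x)\setminus Y\big)+3\kappa\sqrt{\mathcal R(g)-\mathcal R(g^*)}.$$

The last term has the same order as in the bound of Korba et al. (2018) for the Kemeny embedding, and it vanishes asymptotically for a consistent regressor. Neither the regression nor the list depends on the penalty or the budget, so both can be chosen at prediction time.

### 5.2 Algorithmic complexity

Approximation cannot be avoided at any abstention cost.

**Theorem 3** *Fix a rational $c>0$ and let $\operatorname{pen}(b)=cb$. Problem (3) is NP-hard, even when $q$ is the mean of $\phi$ under an explicitly given distribution on full rankings. Unless $\mathrm P=\mathrm{NP}$, it has no approximation scheme with running time polynomial in both the input length and $1/\varepsilon$.*

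So $F$ cannot be polynomial unless $\mathrm P=\mathrm{NP}$. Our $F$ is of tower type, because Lemma 3 uses the regularity lemma.

## 6. Comparison with thresholding

We report no experiments, but a small example shows how far thresholding can be from optimal. Let $n\ge3$ and $K=n+n^2$. The first $n$ items occupy the top ranks in a uniformly random cyclic shift. The other $n^2$ items follow in a fixed order, which is reversed with probability $1/n$.

The first block contains a directed cycle of pairs with error probability $1/n$. Any threshold that leaves no cycle must therefore reject every pair within the second block, and the transitive closure restores none of them. The risk is at least $c\binom{n^2}{2}$, while the identity ranking has risk $O(n^3)$. Even with the best threshold, the ratio is $\Omega(c\sqrt K)$.

## 7. Conclusion

The Bayes-optimal partial order can be approximated to any fixed accuracy in polynomial time, for every distribution and uniformly in the abstention cost. Pairwise regression therefore suffices for ranking with abstention, both statistically and in the sense of polynomial-time decoding. It remains open whether $F$ can be made elementary, and whether the budget in Theorem 2(ii) can be met exactly.

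## References

- N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- N. Alon, A. Shapira. Testing subgraphs in directed graphs. *J. Comput. Syst. Sci.*, 2004.
- J. Bartholdi, C. Tovey, M. Trick. Voting schemes for which it can be difficult to tell who won the election. *Soc. Choice Welf.*, 1989.
- W. Cheng, E. Hüllermeier. Label ranking with abstention: predicting partial orders by thresholding probability distributions. arXiv:1112.0508, 2011.
- W. Cheng, M. Rademaker, B. De Baets, E. Hüllermeier. Predicting partial orders: ranking with abstention. *ECML PKDD*, 2010.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. *NIPS*, 2016.
- D. Coppersmith, L. Fleischer, A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.
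- P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B*, 1977.
- T. Erlebach, K. Jansen, E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.*, 2005.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- A. Gionis, H. Mannila, K. Puolamäki, A. Ukkonen. Algorithms for discovering bucket orders from data. *KDD*, 2006.
- M. Grötschel, M. Jünger, G. Reinelt. Facets of the linear ordering polytope. *Math. Program.*, 1985.
- J. Hladký, A. Máthé, V. Patel, O. Pikhurko. Poset limits can be totally ordered. *Trans. AMS*, 2015.
- D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
- O. Hudry. NP-hardness results for the aggregation of linear orders into median orders. *Ann. Oper. Res.*, 2008.
- J. Irmai, M. Moeller, B. Andres. Algorithms for the preordering problem and their application to the task of jointly clustering and ordering the accounts of a social network. arXiv:2502.14536, 2025.
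- S. Janson. Poset limits and exchangeable random posets. *Combinatorica*, 2011.
- M. Karpinski, W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. arXiv:1006.4396, 2010.
- C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.
- A. Korba, A. Garcia, F. d'Alché-Buc. A structured prediction approach for label ranking. arXiv:1807.02374, 2018.
- M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 1979.
- D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- E. Szemerédi. Regular partitions of graphs. *Colloq. Internat. CNRS*, 1978.
- Y. Wakabayashi. The complexity of computing medians of relations. *Resenhas*, 1998.
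- M. Weller, C. Komusiewicz, R. Niedermeier, J. Uhlmann. On making directed graphs transitive. *J. Comput. Syst. Sci.*, 2012.

## 8. Supplementary material

We use two standard tools. In a directed graph, the density of $(V,V')$ is the fraction of $V\times V'$ formed by arcs. The pair is *$\xi$-regular* if its density changes by at most $\xi$ when $V$ and $V'$ are replaced by subsets of relative size at least $\xi$.

**Regularity lemma** (Szemerédi (1978); see Alon and Shapira (2004) for directed graphs). *For all $\xi>0$ and $k$ there is an $N$ with the following property. Any partition of an $n$-vertex directed graph into at most $k$ parts has a refinement with at most $N$ parts, in which all but $\xi n^2$ ordered pairs of distinct vertices lie in $\xi$-regular pairs of distinct parts.*

**Cut decomposition** (Frieze and Kannan (1999); see Alon and Naor (2006) for a deterministic algorithm). *Given an $n\times n$ zero-one matrix $A$ and $\zeta>0$, one can compute a linear combination $A'$ of indicator matrices of rectangles such that $A-A'$ sums to at most $\zeta n^2$ in absolute value over every rectangle. Here a rectangle is a product of two index sets. The number of rectangles depends only on $\zeta$, and the time is a function of $\zeta$ times a fixed polynomial in $n$.*

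### 8.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $I_i$ be the smallest safe interval containing $I_i^\circ$. By the definitions,
$$l_i^\circ-l_i\le\#\{k:(k,i)\in R,\ w_{ki}>\theta\},\qquad r_i-r_i^\circ\le\#\{k:(i,k)\in R,\ w_{ik}>\theta\}.$$
The total enlargement is thus at most $2\operatorname{err}_w(R)/\theta$, which gives the bound on the lengths.

Let $R_1$ consist of the pairs of $R$ that are strictly monotone for $I$. It is the intersection of $R$ with a transitive relation, so it is a partial order. It contains $\operatorname{Ord}(I)$, because $\operatorname{Ord}(I)\subseteq\operatorname{Ord}(I^\circ)\subseteq R$.

To count the deleted pairs, fix $j$ and list its $l_j^\circ-1$ predecessors along a linear extension. A predecessor $i$ appears at position at least $l_i^\circ\ge l_i$ in this list, since its own predecessors are listed before it. Hence at most $l_j^\circ-l_j$ predecessors of $j$ have $l_i\ge l_j$. Symmetrically, at most $r_i-r_i^\circ$ successors $j$ of a fixed $i$ have $r_j\le r_i$. So $\#(R\setminus R_1)$ is at most the total enlargement. ∎

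*Proof of Lemma 3.* Apply the regularity lemma to $Q$, starting from the partition of the items by their intervals. The parts are the types. Let $T_0$ be the set of $\xi$-regular pairs of distinct parts with density at least $2\xi$, and let $T$ be its transitive closure. Each pair of $T_0$ contains a pair of $Q$, so all pairs of $T$ are monotone.

Consider a walk $V_0,\dots,V_p$ in $T_0$ with $p\ge2$. By regularity, all but a fraction $\xi$ of the items $i\in V_0$ have at least $\xi\,\#V_1$ successors in $V_1$. Suppose that $i$ has at least $\xi\,\#V_h$ successors in $V_h$. By transitivity, no pair of $Q$ leads from them to a non-successor of $i$. By regularity, the non-successors of $i$ then form less than a fraction $\xi$ of $V_{h+1}$. By induction, $(V_0,V_p)$ has density at least $1-2\xi$, whatever the length of the walk.

This density exceeds $1/2$, so asymmetry of $Q$ gives $V_0\ne V_p$. Hence $T$ is a partial order. Take the order generated by choosing the free pairs that belong to $Q$. It adds at most $2\xi n^2$ pairs to $Q$, by the density bound and because $\operatorname{Ord}(I)\subseteq Q$. It omits only pairs of $Q$ whose types lie outside $T_0$, and there are at most $3\xi n^2$ of these. ∎

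### 8.2 Proof of Theorem 1

The main work is the following statement.

**Proposition 4** *Given a rational admissible $w$ and an integer $\theta\ge2$, one can compute a list of partial orders with the following property. For every $R\in\mathfrak P_K$, some listed $R'$ satisfies*
$$v_w(R')\le v_w(R)+O(C/\theta),\qquad\text{where } C=\operatorname{err}_w(R)+\operatorname{inc}(R).$$
*The algorithm is deterministic, and its running time is a function of $\theta$ times a fixed polynomial in the encoding length of $w$.*

*Proof of Theorem 1 from Proposition 4.* Let $\alpha=\varepsilon^2/6$, and choose $\theta$ so that the error term is at most $\alpha C$. Let $q_{\min}$ be the least positive entry of $q$. Apply the proposition to $w=q/c$ for each power of two $c\in[q_{\min}/K^2,1]$. Let $\mathcal L$ contain all the resulting orders and one linear extension of each. Add $R_0=\{(i,j):i\ne j,\ q_{ij}=0\}$, which is a partial order by (1).

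Fix $R$, and write $e=\operatorname{err}_q(R)$ and $b=\operatorname{inc}(R)$.

- If $e=0$, then $R\subseteq R_0$, and $R_0$ suffices.
- If $0<e\le b$, take $c\in[e/b,2e/b)$. Then $C\le2b$ and $C\le3e/c$, so each criterion grows by a factor at most $1+3\alpha$.
- If $\varepsilon e/3\le b<e$, take $c=1$. Then $\alpha C\le2\alpha e\le\varepsilon b\le\varepsilon e$.
- If $b<\varepsilon e/3$, take $c=1$ and the listed linear extension of $R'$. It has no incomparable pair, and its error is at most $e+b+2\alpha C\le(1+\varepsilon)e$. ∎

*Proof of Proposition 4.* Fix $R$, which the algorithm does not know. Take $I$ and $R_1$ from Lemma 2, so that $v_w(R_1)\le v_w(R)+2C/\theta$. Below, *bounded* means bounded by a function of $\theta$.

**Step 1: a reference ranking.** Orient each pair as $i\to j$ with $w_{ij}\le w_{ji}$, breaking ties arbitrarily. Let $p_i$ be one plus the indegree of $i$, and renumber the items so that $p_1\le\dots\le p_K$. Set
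$$u_i=\sum_{j<i}\min(1,w_{ji})+\sum_{j>i}\min(1,w_{ij}),\qquad D_i=\max(|l_i-i|,|r_i-i|).$$

Let $\tau$ be a linear extension of $R$. A pair of $R$ that opposes the orientation has weight at least $1/2$. So $\tau$ opposes the orientation on at most $2C$ pairs, and $\sum_i|p_i-\tau(i)|\le4C$. The identity minimizes this sum over all permutations, and therefore $\sum_i|i-\tau(i)|\le8C$. The number of inversions of $\tau$ is at most the latter sum (see Diaconis and Graham (1977)).

Every pair $i<j$ belongs to $R$, is incomparable in $R$, or is an inversion of $\tau$. Moreover, $\tau(i)\in I_i$ gives $D_i\le|i-\tau(i)|+r_i-l_i$. It follows that
$$\sum_iu_i\le18C,\qquad\sum_iD_i\le10C. \tag{5}$$

Finally, at most $\lfloor u_i\rfloor$ items $k<i$ have $w_{ki}>\theta$, and at most $\lfloor u_i\rfloor$ items $k>i$ have $w_{ik}>\theta$. So $[i-\lfloor u_i\rfloor,\,i+\lfloor u_i\rfloor]$ is safe for $i$.

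**Step 2: confining the intervals.** Define radii by
$$\rho_i^0=u_i,\qquad\rho_i^{t+1}=\theta^2\Big(\rho_i^t+\#\{j\ne i:|i-j|\le2\rho_j^t\}\Big). \tag{6}$$
They are nondecreasing in $t$, and $\sum_i\rho_i^{t+1}\le5\theta^2\sum_i\rho_i^t$.

Each item belongs to at most two of the sets $A_t=\{i:\rho_i^{t-1}<D_i\le\rho_i^{t+1}\}$. By (5), some $t\in[\![\theta^2]\!]$ satisfies
$$\sum_{i\in A_t}D_i\le20C/\theta^2. \tag{7}$$
The algorithm tries every $t\in[\![\theta^2]\!]$, and we analyze this one. Put $\rho_i=\lfloor\rho_i^t\rfloor$.

Call $i$ *bad* if $D_i>\rho_i^t$, and *good* otherwise. A bad item outside $A_t$ has $D_i>\rho_i^{t+1}\ge\theta^2\rho_i^t$. Together with (5) and (7), this gives
$$\sum_{i\text{ bad}}\rho_i^t\le30C/\theta^2. \tag{8}$$

Let $J_i=I_i$ for good items and $J_i=[i-\rho_i,i+\rho_i]$ for bad items. Every $J_i$ is safe and lies in $[i-\rho_i,i+\rho_i]$. Let $R_2$ be the union of $\operatorname{Ord}(J)$ and the restriction of $R_1$ to good items. By Lemma 1 it is a partial order. Its pairs are strictly monotone for $J$, and it agrees with $R_1$ on good items.

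We bound the total cost in $R_2$ of the pairs that contain a bad item. Each is incomparable or belongs to $\operatorname{Ord}(J)$, so by (4) it contributes at most $2\theta$ to either coordinate. Let $D_i'=D_i$ for good items and $D_i'=\rho_i$ for bad items.

If $i<j$ and $j-i>2\max(D_i',D_j')$, then $(i,j)\in\operatorname{Ord}(J)$, and hence $w_{ij}\le2\theta\min(1,w_{ij})$. These pairs cost at most $2\theta\sum_{i\text{ bad}}u_i$, which is $O(C/\theta)$ by (8).

Write any remaining pair as $\{i,k\}$ with $D_k'\ge D_i'$, so that $|i-k|\le2D_k'$. There are three cases.

- A bad $k$ occurs in at most $4\rho_k$ such pairs.
- A good $k\in A_t$ occurs in at most $4D_k$ such pairs.
- A good $k\notin A_t$ has $D_k\le\rho_k^{t-1}$. Then $i$ is bad, and by (6) there are at most $\rho_i^t$ such $k$ for each $i$.

By (7) and (8), the remaining pairs number $O(C/\theta^2)$. We conclude that
$$v_w(R_2)\le v_w(R)+O(C/\theta). \tag{9}$$

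Set $S=\sum_i\rho_i$ and $m=\theta^2(5\theta^2)^{\theta^2}$. By (5) and (6),
$$\theta S/m=O(C/\theta). \tag{10}$$

**Step 3: splitting into groups.** The *window* of $i$ is $W_i=[i-2\rho_i,\,i+2\rho_i]$. Two items are *close* if their radii are positive, their windows meet, and the larger radius is less than $m$ times the smaller. Charging each close pair to a member of larger radius shows that there are at most $8S$ of them.

An item of radius zero forms a group by itself. Every other item has a level $h_i=\lfloor\log_m\rho_i\rfloor$. Given offsets $o,o'\in\{0,\dots,m-1\}$, split the levels $h\ge0$ into bands according to $\lfloor(h+o)/m\rfloor$. For a band with lowest level $h$, put $\lambda=m^h$ and $\mu=m^m\lambda$. Split its items into groups according to $\lfloor(i+o'\mu)/(m\mu)\rfloor$. Each such group $G$ satisfies
$$\lambda\le\rho_i<\mu\quad(i\in G),\qquad\#G\le m^{m+1}\lambda. \tag{11}$$

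Close items have levels differing by at most one. If they share a band, they are at distance less than $4\mu$. Uniform offsets therefore separate them with probability at most $5/m$. The algorithm picks offsets that separate at most $40S/m$ close pairs.

Say that $i$ is *smaller* than $j$ if $(\rho_i,i)$ precedes $(\rho_j,j)$ lexicographically. For an interval $X$, let $f_j(X)\in\mathbb R^2$ be the sum, over the items $i$ smaller than $j$ and outside its group, of
$$\begin{cases}(\min(w_{ij},2\theta),\,0)&\text{if $i$ lies to the left of $X$},\\ (\min(w_{ji},2\theta),\,0)&\text{if $i$ lies to the right of $X$},\\ (0,1)&\text{if } i\in X.\end{cases}$$

*Claim.* Let $X_i\subseteq W_i$ be safe intervals. Let $Q\supseteq\operatorname{Ord}(X)$ be a partial order whose pairs between different groups are strictly monotone. Then
$$\Big\|v_w(Q)-\sum_Gv_w(Q|_G)-\sum_jf_j(X_j)\Big\|_\infty=O(\theta S/m). \tag{12}$$

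To prove this, take $i$ smaller than $j$, in different groups. If $\rho_i=0$, then $X_i=\{i\}$, and the term of $f_j$ is exact by (4) and strict monotonicity. It is also exact if $W_i$ contains no endpoint of $X_j$. In that case $W_i$ lies to the left of $X_j$, to its right, or strictly inside it, and in the last situation the items are incomparable.

In every other case the windows meet. Then either the pair is close, or $1\le\rho_i\le\rho_j/m$. In the latter case $i$ is within $2\rho_j/m$ of an endpoint of $X_j$, which leaves at most $10\rho_j/m$ choices of $i$. So at most $50S/m$ terms are inexact, each by at most $2\theta$. This proves (12).

An interval is *eligible* for $i$ if it is safe, lies in $W_i$, and has endpoints divisible by $\lceil\lambda/m\rceil$. For an item of radius zero, the only eligible interval is $\{i\}$. The windows of a group lie in a range of length at most $(m+4)\mu$, so a group has a bounded number of eligible intervals in total.

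A *local solution* for $G$ is a choice $X$ of eligible intervals for its items, together with a partial order $Q$ on $G$ that fits $X$. Its value is
$$\operatorname{val}(X,Q)=v_w(Q)+\sum_{j\in G}f_j(X_j).$$

For each item of positive radius, round $J_i$ outward to multiples of $\lceil\lambda/m\rceil$. Each endpoint moves by less than $\rho_i/m$, so the result is eligible, and $f_i$ changes by at most $4\theta\rho_i/m$. Within a group, rounding preserves weak inequalities between corresponding endpoints and can only shrink $\operatorname{Ord}(J)$. Hence $R_2|_G$ fits the rounded intervals. By (9), (10), and (12) applied to $J$ and $R_2$, there are local solutions with
$$\sum_G\operatorname{val}(X_G,Q_G)\le v_w(R)+O(C/\theta). \tag{13}$$

**Step 4: solving one group.** A group of radius zero has only one local solution. For any other group $G$, with $n$ items, we compute a list of local solutions with the following property. For every local solution $(X,Q)$, some listed $(X',Q')$ satisfies
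$$\operatorname{val}(X',Q')\le\operatorname{val}(X,Q)+\operatorname{err}_w(Q)/\theta+O(n\lambda/m). \tag{14}$$

Let $H=m^{m+2}$ and $M=\theta H$. By (11), $n^2/H\le n\lambda/m$. We first work with the weights
$$\bar w_{ij}=\lceil H\min(w_{ij},M)\rceil/H,$$
which take a bounded number of values. Apply Lemma 3 with $\xi=1/(MH)$. It gives a template with at most $N$ types, where $N$ is bounded, and an assignment $\chi$ that induces $X$ and generates an order $\widetilde Q$ with
$$v_{\bar w}(\widetilde Q)\le v_w(Q)+O(n^2/H).$$
There is a bounded number of templates with at most $N$ types that use the eligible intervals of $G$. The algorithm tries them all.

*Searching the assignments.* Let $\zeta>0$ depend only on $\theta$ and $N$; it is fixed below. For each value $z$ of $\bar w$, compute a cut decomposition of the matrix $\mathbb I\{i\ne j,\ \bar w_{ij}=z\}$ on $G$ with accuracy $\zeta$. Put two items in the same *class* if they have:

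- the same memberships in the sides of all the rectangles found;
- the same eligible intervals;
- the same vector $f_j(Z)-f_j(\{j\})$, rounded down to multiples of $\lambda/m$, for every eligible interval $Z$.

Between intervals contained in $W_j$, the function $f_j$ varies by at most $8\theta\rho_j\le8\theta m^m\lambda$. So the number of classes is bounded.

For an assignment, let $\nu(a,b,z)$ count the ordered pairs of distinct items with types $(a,b)$ and weight $\bar w_{ij}=z$. Suppose that two assignments give each type to equally many items of each class. By the cut decompositions, their counts $\nu$ differ by at most $2\zeta n^2$. Their sums $\sum_jf_j$ differ by at most $n\lambda/m$.

In a class of size $n'$, round the number of items of each type under $\chi$ down to a multiple of $\lceil\zeta n'\rceil$. Give all leftover items one type that $\chi$ uses in this class. This keeps the intervals eligible and changes the types of at most $N\zeta n$ items overall. Only a bounded number of tables of counts can arise in this way. The algorithm builds one assignment for each such table that respects eligibility.

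One of these assignments, $\chi'$, has every count $\nu$ within $4N\zeta n^2$ of that of $\chi$. Its sum $\sum_jf_j$ is within $n\lambda/m+8\theta m^mN\zeta n\lambda$ of that of $\chi$.

Whether a pair is forced or free depends only on its types. Under $\chi'$, choose for each $(a,b,z)$ as many free pairs as $\widetilde Q$ uses, or all of them if there are fewer. There are at most $N^2(MH+1)$ triples, and all weights are at most $M$. For $\zeta$ small enough, we thus obtain intervals $X'$ and a generated order $\widehat Q$ with
$$v_{\bar w}(\widehat Q)\le v_w(Q)+O(n\lambda/m),\qquad\sum_{j\in G}f_j(X_j')\le\sum_{j\in G}f_j(X_j)+O(n\lambda/m). \tag{15}$$

Replacing the chosen free pairs by the same number of lightest free pairs preserves (15). For each assignment, the algorithm therefore only needs to try the $k$ lightest free pairs for every $k$.

*Restoring the true weights.* Each candidate $(X',\widehat Q)$ is repaired as follows. Cut a linear extension of $\widehat Q$ into at most $H$ consecutive layers of at most $\lceil n/H\rceil$ items. Keep the pairs of $\widehat Q$ that join different layers and have $w_{ij}\le\theta$. Take their transitive closure and add $\operatorname{Ord}(X')$. By Lemma 1, this gives a partial order $Q'\subseteq\widehat Q$ that fits $X'$.

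A pair in the closure is joined by a path of fewer than $H$ kept pairs, so its weight is at most $M$ by (1). A pair of $\operatorname{Ord}(X')$ has weight at most $2\theta\le M$ by (4). Hence $w\le\bar w$ on $Q'$, and
$$\operatorname{err}_w(Q')\le\operatorname{err}_{\bar w}(\widehat Q).$$
A deleted pair lies within a layer or has $\bar w_{ij}>\theta$, so
$$\operatorname{inc}(Q')\le\operatorname{inc}(\widehat Q)+n^2/H+\operatorname{err}_{\bar w}(\widehat Q)/\theta.$$
Together with (15), these two bounds prove (14).

**Step 5: assembling the groups.** Apply (14) to the local solutions in (13). We have $\sum_G(\#G)\lambda\le S$ by (11), and $\sum_G\operatorname{err}_w(Q_G)=O(C)$ by (13). By (10), some choice of one listed solution per group has total value at most $v_w(R)+O(C/\theta)$.

The second coordinate of a total value is an integer between $0$ and $\binom K2$. For each such integer, dynamic programming over the groups finds a choice with the least first coordinate, if a choice exists. One of the choices found again has total value at most $v_w(R)+O(C/\theta)$.

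For each choice found, the algorithm outputs the union of its local orders and of $\operatorname{Ord}(X)$, where $X$ collects the intervals of all items. This is a partial order by Lemma 1. It restricts to the chosen order on each group, and to $\operatorname{Ord}(X)$ between groups. So (12) applies, and (10) completes the proof. Each step consists of a bounded number of polynomial-time computations. ∎

### 8.3 Proof of Theorem 2

Fix $x$. Let $q^*=g^*(x)$, let $q$ be the projection of $g(x)$, and put $\delta=\kappa\|g(x)-g^*(x)\|$. Since $q^*\in\mathcal Q_K$, projection does not increase the distance to $q^*$. A partial order has at most $\kappa^2$ pairs, so the Cauchy–Schwarz inequality gives
$$|\operatorname{err}_q(R)-\operatorname{err}_{q^*}(R)|\le\delta\qquad\text{for all }R\in\mathfrak P_K.$$

Write $L_q$ for the objective in (3). The conditional risk of $R$ is $L_{q^*}(R)$. Concavity and nonnegativity give $\operatorname{pen}((1+\varepsilon)b)\le(1+\varepsilon)\operatorname{pen}(b)$. By Theorem 1,
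$$L_{q^*}(d(g(x)))\le(1+\varepsilon)L_q(s^*(x))+\delta\le(1+\varepsilon)L_{q^*}(s^*(x))+3\delta.$$
Taking expectations and using $\mathbb E\|g(x)-g^*(x)\|^2=\mathcal R(g)-\mathcal R(g^*)$ proves (i).

For (ii), the member of $\mathcal L$ that matches $s(x)$ is among the orders considered by $d_B$. The same computation then applies with $\operatorname{err}$ in place of $L$. ∎

### 8.4 Proof of Theorem 3

We use the construction of McGarvey (1953). A ranking that starts with $i,j$, and the ranking that lists the other items in reverse and ends with $i,j$, agree only on that pair. Let $A$ be a nonzero antisymmetric integer matrix and $n=\sum_{i<j}|A_{ij}|$. Combining such pairs of rankings gives $2n$ rankings whose mean embedding has entries $\frac12-\frac{A_{ij}}{2n}$.

Weller et al. (2012) prove that it is NP-hard to find a transitive digraph at minimum symmetric difference from a given acyclic digraph $\Gamma$. Number the vertices so that all arcs of $\Gamma$ go forward. Deleting backward pairs preserves transitivity and does not increase the distance. The problem is therefore to maximize $\sum_{(i,j)\in R}A_{ij}$ over forward partial orders, where for $i<j$ we set $A_{ij}=1$ on the arcs of $\Gamma$ and $A_{ij}=-1$ elsewhere.

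*The case $c<1/2$.* Let $\beta=\min(c,1-2c)$. Give total mass $\beta$ to the McGarvey rankings, mass $c-\beta/2$ to the reversed ranking, and the rest to the identity. For $i<j$ we get $q_{ij}=c-\beta A_{ij}/(2n)$ and $q_{ji}>c$. An optimal order thus has no backward pair. On forward orders the objective is
$$c\binom K2-\frac{\beta}{2n}\sum_{(i,j)\in R}A_{ij},$$
which is the problem above.

*The case $c=1/2$.* McGarvey's construction turns (3) into maximizing $\sum_{(i,j)\in R}A_{ij}$ over all partial orders, for any antisymmetric $A$ with polynomially bounded integer entries. We start from the matrix above, on $K$ items, and forbid backward pairs with the three-fence of Grötschel et al. (1985).

For each $i<j$, add a gadget with six new items $y_1,y_2,y_3,z_1,z_2,z_3$ and the arcs
$$y_a\to z_b\ \ (a\ne b),\qquad z_a\to y_a,\qquad i\to y_1,\qquad z_1\to j.$$
Each arc has weight $K^2$, its reverse has weight $-K^2$, and all other new pairs have weight zero. An arc loses $0$, $1$ or $2$ units of $K^2$ according to whether it is asserted, undecided or reversed.

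Each of the three directed four-cycles of a gadget loses at least two units, since asserting three of its arcs reverses the fourth. Each arc lies in at most two of these cycles, so a gadget loses at least three units. If it loses exactly three, then $i\to y_1$ and $z_1\to j$ are asserted. Moreover $z_1\to y_1$ is not asserted, because otherwise the two cycles through it would lose four units together. Transitivity then excludes $(j,i)$.

Conversely, take any forward order on the original items. Add the arcs $y_a\to z_b$, $i\to y_1$ and $z_1\to j$ of every gadget, and close transitively. No path passes through a gadget between original items, and no path leaves a gadget and returns to it. So the original order is unchanged, and each gadget loses exactly three units. One unit exceeds the whole range of the original objective. An optimal order therefore restricts to an optimal forward order.

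*The case $c>1/2$.* Kemeny aggregation is NP-hard (see Bartholdi et al. (1989)). Give its input profile total mass $\min(1,c-1/2)$, and split the rest equally between a ranking and its reverse. All entries of $q$ are then below $c$. Every optimal order is thus a full ranking, and so a Kemeny median of the profile.

In all three cases the objective is polynomially bounded, and distinct values differ by at least an inverse polynomial. A scheme polynomial in $1/\varepsilon$ would therefore solve the problem exactly. ∎
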